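\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\rnd}{\mathrm{rand}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\erm}{\mathrm{erm}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Reliability Function of Agnostic PAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error exponent of PAC learning measures how fast the probability of an excess risk above $\delta$ decays with the sample size $n$. It has been studied for a fixed hypothesis class, which in coding terms is the case of zero rate. We determine the best exponent that a learner can guarantee for classes of $e^{nR}$ hypotheses. For classifiers that may randomize their predictions, we prove a single-letter formula that holds at every positive rate and every level of the best risk in the class, from realizable to fully agnostic learning. In the agnostic case with $\delta\le1/5$ it equals, at all rates, the sphere-packing exponent of the binary symmetric channel with crossover probability $1/2-\delta$. For ordinary binary classifiers a critical rate appears. To leading order as $\delta\to0$, their optimal exponent is $\delta^2/2-R/3$ for $R\le9\delta^2/8$, and $(\sqrt2\,\delta-\sqrt R)^2$ from there up to the capacity $2\delta^2$. This gives the exact first-order sample complexity of agnostic learning, jointly in the size of the class and the confidence. In the same limit, empirical risk minimization is suboptimal at every rate strictly between zero and capacity.
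\end{abstract}

\section{Introduction}
A Probably Approximately Correct (PAC) guarantee \cite{Valiant,VC} ties together the sample size $n$, the size $M$ of the hypothesis class, the excess risk $\delta$ and the error probability $\eta$. Hendel and Feder \cite{HF} proposed to compare learners as channel codes are compared, by the exponent with which $\eta$ decays in $n$ for a fixed $\delta$. They noted that standard VC bounds give the exponents $\delta^2/32$ for agnostic learning and $\delta/4$ for realizable learning. Under stability assumptions on the distribution, they obtained a better agnostic exponent for Empirical Risk Minimization (ERM).

Their class stays fixed while $n$ grows, so the complexity term of the VC bound drops out of the exponent. The central object in the theory of channel exponents is the \emph{reliability function}: the best exponent of any scheme, as a function of the rate \cite{Gallager}. For learning, the rate is $R=(\ln M)/n$. A positive rate describes a model whose description length is proportional to the amount of data, so that complexity and confidence both matter.

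In this paper we find the reliability function of learning, in the worst case over classes and distributions. For randomized classifiers the answer is exact at every positive rate. For binary classifiers we find it to leading order in $\delta$. One consequence concerns the textbook statement that $O(\ln(M/\eta)/\delta^2)$ samples suffice for agnostic learning. We show that, as $\delta\to0$ and $M/\eta\to\infty$, the number of samples that is necessary and sufficient is
\begin{equation}\label{eq:intro}
n=\frac{1+o(1)}{\delta^2}\cdot
\begin{cases}
\frac12\big(\sqrt{\ln M}+\sqrt{\ln(1/\eta)}\big)^2, & \eta\ge M^{-1/9},\\[1mm]
\frac23\ln M+2\ln(1/\eta), & \eta\le M^{-1/9}.
\end{cases}
\end{equation}
The two cases correspond to two different ways of failing. The learner that attains \eqref{eq:intro} is new, and ERM does not attain it.

\subsection{Related Work}
The minimax excess risk of agnostic learning is known up to constant factors \cite{DGL}. For the dependence on the best risk in the class, proper learners are suboptimal \cite{HLZ}, and the optimal order was recently obtained in \cite{MQZ}. Exponential bounds of the optimal order under margin conditions are given in \cite{Penta}. Results up to constant factors do not determine an error exponent. The universal rates of \cite{HX,HM} describe the expected excess risk for a fixed class and distribution.

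Sharp constants are known for expectations. Kontorovich and Pinelis \cite{KP} found exact lower bounds in terms of the VC dimension. For prediction with $M$ experts the minimax regret is asymptotic to $\sqrt{(n/2)\ln M}$ \cite{CFH}, which corresponds to the capacity $2\delta^2$ below. The standard online-to-batch conversion \cite{Littlestone,CCG} gives the excess risk $\sqrt{\ln M/(2n)}+\sqrt{2\ln(1/\eta)/n}$, which to first order is no better than the bound for ERM.

We borrow several ideas. Our lower bounds follow the change-of-measure proof of the sphere-packing bound \cite{SGB,CK}. The upper bound in Theorem~\ref{thm:single} tilts the sample and then single-letterizes, as is done for strong converses in \cite{TW}, and it uses the chain rule as in \cite{XR}. The learner of Theorem~\ref{thm:sp} is an online-to-batch conversion of a multiplicative update on excess losses, related to \cite{CMS,GSV}. The proof of Theorem~\ref{thm:bin} uses a fractional moment in the manner of Gallager \cite{Gallager}, a power-mean inequality of the Kantorovich--Specht type \cite{Specht}, and Lindeberg's replacement method.

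\section{Problem Formulation}
The sample $S=(Z_1,\dots,Z_n)$ consists of independent pairs $Z_t=(X_t,Y_t)$ from an unknown distribution $\mu$ on $\X\times\{\pm1\}$. The class $\Hc$ contains at most $M$ functions from $\X$ to $\{\pm1\}$.

A \emph{randomized classifier} is a function $f:\X\to[-1,1]$. At $x$ it predicts $+1$ with probability $(1+f(x))/2$. It is a \emph{binary classifier} if it takes only the values $\pm1$. Its risk and excess risk are
\[
\err_\mu(f)=\E_\mu\frac{1-Yf(X)}2,\qquad
\Delta_\mu(f)=\err_\mu(f)-\min_{h\in\Hc}\err_\mu(h).
\]
A learner maps $S$ to a classifier $\hat f$, which need not belong to $\Hc$. It may use internal randomness and may depend on everything except $\mu$. When constructing learners we assume that $\X$ is finite. This loses nothing, since we can identify points that no hypothesis distinguishes. All logarithms are natural.

\subsection{PAC Learning}
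The minimax error probability at risk level $\tau$ is
\[
\eta^{\rnd}(n,M,\delta,\tau)=\sup_{\X,\ |\Hc|\le M}\ \inf_{\text{learners}}\ \sup_{\mu:\ \min_h\err_\mu(h)\le\tau}\Pr\big(\Delta_\mu(\hat f)>\delta\big).
\]
Realizable learning is the case $\tau=0$. Agnostic learning is the case $\tau=1$, and we then omit $\tau$. We write $\eta^{\bin}$ when the output must be a binary classifier, which is the usual PAC model. We write $\eta^{\erm}$ when the learner is ERM, with any rule for breaking ties. In each of the three cases, the sample complexity $n^{\bullet}(M,\delta,\eta)$ is the least $n_0$ such that $\eta^{\bullet}(n,M,\delta)\le\eta$ for all $n\ge n_0$.

\subsection{Classical Bounds}
Comparing each hypothesis with the best one by Hoeffding's inequality gives $\eta^{\erm}\le Me^{-n\delta^2/2}$. Bounding the two deviations separately shows instead that, with probability at least $1-\eta$, ERM satisfies
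\begin{equation}\label{eq:hoeff}
\Delta_\mu(\hat f)\le\sqrt{\frac{\ln(2/\eta)}{2n}}+\sqrt{\frac{\ln(2M/\eta)}{2n}}.
\end{equation}
For infinite classes, VC theory replaces $M$ by the growth function $\Pi_\Hc(n)$, the largest number of labelings that $\Hc$ induces on $n$ points, at some cost in the constants.

\section{Preliminaries}
We write $D(\cdot\|\cdot)$ for the KL divergence, and $d(p\|p')$ for the divergence between Bernoulli laws.

\begin{definition}[Sphere-packing exponent]
Let $C(\delta)=d(\frac12-\delta\|\frac12)$ be the capacity of the binary symmetric channel (BSC) with crossover probability $\frac12-\delta$. For $0<R<C(\delta)$, let $p_R\in(\frac12-\delta,\frac12)$ solve $d(p_R\|\frac12)=R$, and put
\[
\Esp(R,\delta)=d\big(p_R\,\big\|\,\tfrac12-\delta\big).
\]
For $R\ge C(\delta)$ put $\Esp(R,\delta)=0$.
\end{definition}

\begin{definition}[Confusing pair]\label{def:pair}
Let $P$ and $Q$ be laws of a triple $(U,A,Y)$, where $U$ takes finitely many values and $A,Y\in\{\pm1\}$. Let $\beta(P)=\min_\phi P(\phi(U)\ne Y)$. The pair is \emph{$(R,\delta,\tau)$-confusing} if
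\[
I_Q(A;Y\mid U)\le R,\qquad \beta(P)-P(A\ne Y)\ge\delta,\qquad P(A\ne Y)\le\tau .
\]
Let $E(R,\delta,\tau)$ be the infimum of $D(Q\|P)$ over all such pairs.
\end{definition}

Here $A$ stands for the prediction of the best hypothesis, and $U$ for what the learner knows about a point without identifying that hypothesis. Under the true law $P$, the hypothesis beats every function of $U$ by $\delta$. Under $Q$, the sample carries too little information to identify it. The divergence is the cost of drawing a sample from $P$ that looks like one from $Q$.

For example, let $U$ be constant, let $A$ be uniform, and let $Y$ be the output of a BSC with input $A$. Take the crossover probability to be $\frac12-\delta$ under $P$ and $p_R$ under $Q$, with $Q=P$ if $R\ge C(\delta)$. This shows that
\begin{equation}\label{eq:bsc}
E(R,\delta,\tau)\le\Esp(R,\delta)\qquad\text{for }\tau\ge\tfrac12-\delta .
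\end{equation}
For a second example, let $U$ be constant and $A=Y$, with $P(Y=1)=\delta$ and $Q(Y=1)=0$. This shows that $E(R,\delta,\tau)\le-\ln(1-\delta)$ for all $\tau\ge0$ and $\delta<\frac12$.

Two pairs can be mixed by appending to $U$ a coin that has the same law under $P$ and $Q$. This averages all the quantities in Definition~\ref{def:pair}, so $E$ is convex. Being finite, it is therefore continuous in $(R,\delta)\in(0,\infty)\times(0,\frac12)$ for each $\tau$.

\section{Theoretical Results}
The first theorem covers the whole range between realizable and agnostic learning. It is proved in Appendix~\ref{app:single}.

\begin{theorem}\label{thm:single}
For all $R>0$, $0<\delta<\frac12$ and $0\le\tau\le1$,
\[
\lim_{n\to\infty}-\frac1n\ln\eta^{\rnd}\big(n,\lfloor e^{nR}\rfloor,\delta,\tau\big)=E(R,\delta,\tau).
\]
\end{theorem}

In the agnostic case the formula has a closed form, and an explicit learner attains it at every sample size (Appendix~\ref{app:sp}).

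\begin{theorem}\label{thm:sp}
Let $0<\delta\le\frac15$ and $0<R<C(\delta)$. If $|\Hc|\le e^{nR}$, then for every $\mu$ the randomized classifier returned by Learner~1 below satisfies
\[
\Pr\big(\Delta_\mu(\hat f)>\delta\big)\le e^{-n\Esp(R,\delta)} .
\]
Consequently, for $0<\delta\le\frac15$, we have $E(R,\delta,\tau)=\Esp(R,\delta)$ for all $R>0$ and $\tau\ge\frac12-\delta$.
\end{theorem}

Codes for the BSC cannot attain the sphere-packing exponent at low rates, because of confusion between pairs of codewords \cite{SGB}. A randomized classifier can hedge between two candidates. A binary classifier cannot hedge at a point of large probability, and it needs a different analysis (Appendix~\ref{app:bin}).

\begin{theorem}\label{thm:bin}
For every real $k\ge3$ there is a constant $C_k$ with the following property. If $|\Hc|\le M$ and $0<\delta<\frac12$, then for every $\mu$ the binary classifier returned by Learner~2 below satisfies
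\[
\Pr\big(\Delta_\mu(\hat f)>\delta\big)\le2M^{1/k}\exp\Big(-n\Big(\frac{2\delta^2}{k+1}-C_k\delta^3\Big)\Big).
\]
\end{theorem}

For $k=3$ the bound is $2M^{1/3}e^{-(1-O(\delta))n\delta^2/2}$, so the factor $M$ of the union bound is replaced by its cube root. The next theorem shows that this family of bounds is optimal, and in particular that the power $1/3$ cannot be lowered (Appendix~\ref{app:sc}).

\begin{theorem}\label{thm:sc}
Let $M\ge2$ and $\eta\le\frac12$, and write $L=\ln M$ and $K=\ln(1/\eta)$. Along any sequence with $\delta\to0$ and $L+K\to\infty$, we have $n^{\bullet}(M,\delta,\eta)=(1+o(1))\,\psi^{\bullet}(L,K)/\delta^2$, where
\[
\psi^{\rnd}=\frac{(\sqrt L+\sqrt K)^2}2,\qquad
\psi^{\bin}=\begin{cases}\psi^{\rnd},&K\le L/9,\\ \frac23L+2K,&K\ge L/9,\end{cases}\qquad
\psi^{\erm}=\frac{(\sqrt{L+K}+\sqrt K)^2}2 .
\]
\end{theorem}

To read off the exponents, put $L=nR$ and solve $\psi^\bullet=n\delta^2$ for $K/n$. To leading order in $\delta$, and for $0\le R\le2\delta^2$, this gives
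\begin{equation}\label{eq:three}
E^{\rnd}=(\sqrt2\,\delta-\sqrt R)^2,\qquad
E^{\bin}=\begin{cases}\delta^2/2-R/3,&R\le\frac98\delta^2,\\ E^{\rnd},&R\ge\frac98\delta^2,\end{cases}\qquad
E^{\erm}=\frac{(2\delta^2-R)^2}{8\delta^2}.
\end{equation}
Thus \eqref{eq:hoeff} is tight for ERM, and $E^{\erm}<E^{\bin}$ whenever $0<R<2\delta^2$.

The result extends to infinite classes, under the usual measurability conditions. The extension is optimal as a function of the growth function, because the lower bounds use finite classes.

\begin{corollary}\label{cor:growth}
Fix $\epsilon>0$. Let $\Hc$ be any class, and let $L=\ln\Pi_\Hc(n)$ and $K=\ln(1/\eta)$ with $\eta\le\frac12$. Suppose that $\delta$ is small enough and $L+K$ is large enough, in terms of $\epsilon$ alone, and that $n\delta^2\ge(1+\epsilon)\psi^{\bin}(L,K)$. Then some learner returns, for every $\mu$, a binary classifier with excess risk at most $\delta$ with probability at least $1-\eta$.
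\end{corollary}

\subsection{Derivation of the Learners}\label{sec:learners}
\emph{Learner 1} passes once over the sample. It has parameters $0<s\le2\delta$ and $k>0$, which are chosen in \eqref{eq:tune}. Start with $w_1(h)=1$ for all $h\in\Hc$. At time $t$, let $p_t(x)$ be the fraction of the weight $w_t$ on hypotheses with $h(x)=1$. Let $f_t(x)$ be the value $q\in[-1,1]$ for which
\begin{equation}\label{eq:step}
p\,\big(1-sy(1-q)\big)^{-k}+(1-p)\big(1+sy(1+q)\big)^{-k},\qquad p=p_t(x),
\end{equation}
is the same for $y=1$ and $y=-1$. Update
\[
w_{t+1}(h)=w_t(h)\,\big(1-sY_t(h(X_t)-f_t(X_t))\big)^{-k}.
\]
The output is $\hat f=\frac1n\sum_{t=1}^nf_t$. Computing the weights takes $O(nM)$ operations and $n$ one-dimensional root computations.

\emph{Learner 2} passes once over the feature space, so that it sees all the labels of a point before committing to a sign there. Put $\theta=2\delta/(k+1)$. With $G$ a standard normal variable, define
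\[
\varphi(u)=(1+e^u)^{1/k},\qquad B(u,v)=\E\,\varphi(u+2k\sqrt v\,G).
\]
For a positive probability vector $p=(p_+,p_-)$ and $v\ge0$, let $\ell_p(v)$ be the unique solution $\ell$ of
\begin{equation}\label{eq:ell}
p_+^{1/k}B(-\ell,v)=p_-^{1/k}B(\ell,v).
\end{equation}
It exists because $B(\cdot,v)$ increases strictly from $1$ to $\infty$. The learner does the following.
\begin{enumerate}
\item Draw a Poisson number with mean $n'=(1-2\delta)n$ and keep that many examples. If the number exceeds $n$, return any binary classifier.
\item Let $w$ be the uniform distribution on $\Hc$. Visit the points of $\X$ in a fixed order, performing steps 3 and 4 at each.
\item At $x$, let $p_a=w\{h:h(x)=a\}$, and let $N_a$ be the number of kept examples equal to $(x,a)$. If $p$ is a point mass, put $b=p$. Otherwise define the probability vector $b$ by
\begin{equation}\label{eq:b}
\ln(b_+/b_-)=\ell_p\big(\theta^2(N_++N_-)\big)+2k\theta(N_+-N_-).
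\end{equation}
\item Draw $\hat f(x)\in\{\pm1\}$ from $b$, and multiply each $w(h)$ by $b_{h(x)}/p_{h(x)}$.
\end{enumerate}
Since $\ell_p(0)=\ln(p_+/p_-)$, rule \eqref{eq:b} is exponential weighting with a correction that depends on the number of examples. The comparison with a hypothesis that opposes the vote is noisier than the comparison with one that follows it. Equation \eqref{eq:ell} moves just enough weight to balance the two.

\section{Example}
Take $\delta=0.1$, so that $C(\delta)\approx0.0201$. For $p_R=0.45$ we get $R\approx0.00501$ and $\Esp\approx0.00515$. With $n=4000$ examples this allows a class of $5\cdot10^8$ hypotheses. The bound $Me^{-n\delta^2/2}$ then exceeds one, and \eqref{eq:hoeff} gives $\eta\approx3\cdot10^{-5}$. Theorem~\ref{thm:sp} gives $\eta\le1.2\cdot10^{-9}$.

The next table lists the exponents \eqref{eq:three} in units of $\delta^2$.
\[
\begin{array}{c|cccccc}
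R/\delta^2&0&1/2&1&9/8&3/2&2\\\hline
\text{randomized classifiers}&2&0.500&0.172&0.125&0.036&0\\
\text{binary classifiers}&0.5&0.333&0.167&0.125&0.036&0\\
\text{ERM}&0.5&0.281&0.125&0.096&0.031&0
\end{array}
\]
The hardest problems explain the critical rate $9\delta^2/8$. Above it, the hypotheses are independent fair signs and one of them is correlated with the label. The learner fails when that one looks no better than the rest. Below it, the problem also has a single heavy point with a slightly biased label, and the typical failure includes a wrong sign at that point. The probability of the heavy point falls from $1$ at $R=0$ to $0$ at the critical rate, and the exponent follows a straight line in between.

\section{Conclusions and Future Research}
We determined the reliability function of PAC learning for randomized classifiers at all positive rates and risk levels. For binary classifiers and for ERM we determined it in the agnostic case to leading order in $\delta$.

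Three questions remain open. The first is the exact exponent of binary classifiers at a fixed $\delta$. The second is whether a learner that must return a member of $\Hc$ can attain $\psi^{\bin}$, since both of our learners are improper. The third is the reliability function when the rate is the VC dimension per sample. Corollary~\ref{cor:growth} applies to VC classes, but we claim its optimality only in terms of the growth function.

\appendices

\section{Proof of Theorem \ref{thm:single}}\label{app:single}

\subsection{Upper bound on the error probability}
\begin{lemma}\label{lem:hinge}
If $|\Hc|\le e^{nR}$, some learner satisfies $\E(\Delta_\mu(\hat f)-\delta)_+^2\le e^{-nE(R,\delta,\tau)}$ for every $\mu$ with $\min_h\err_\mu(h)\le\tau$.
\end{lemma}
\begin{IEEEproof}
Since $\X$ is finite, the maps from samples to $[-1,1]^\X$ form a compact convex set. The expectation is convex and continuous on this set. By the minimax theorem \cite{Fan}, it suffices to prove the bound on average over an arbitrary finitely supported prior on admissible distributions. Let $\mu$ be drawn from such a prior, and let $h_\mu$ be a best hypothesis for $\mu$.

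Let $\hat f$ minimize the average of $(\Delta_\mu(\hat f)-\delta)_+^2$, and put $W=\E(\Delta_\mu(\hat f)-\delta)_+$. As $\Delta_\mu\le1$, it suffices to show that $W\le e^{-nE(R,\delta,\tau)}$. Assume $W>0$. Let $\nu$ be the law of $(\mu,S)$ that has density $(\Delta_\mu(\hat f)-\delta)_+/W$ with respect to the original law $\nu_0$. The density is at most $1/W$, so $D(\nu\|\nu_0)\le\ln(1/W)$. The excess risk is affine in the classifier. Hence the first-order condition at $\hat f$ gives, for every other map $f'$ from samples to classifiers,
\begin{equation}\label{eq:foc}
\E_\nu\Delta_\mu(f')\ge\E_\nu\Delta_\mu(\hat f)\ge\delta .
\end{equation}

Draw $(\mu,S)$ from $\nu$, and an independent uniform index $T\in\{1,\dots,n\}$. Write $Z^{t}=(Z_1,\dots,Z_t)$. Let $Q$ be the law of
\[
U=(T,Z^{T-1},X_T),\qquad A=h_\mu(X_T),\qquad Y=Y_T .
\]
Let $P$ be the law of the same triple after $Z_T$ is replaced by a fresh draw from $\mu$. The chain rule and data processing give
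\[
nD(Q\|P)\le\sum_{t=1}^n\E_\nu D\big(\nu(Z_t\in\cdot\mid\mu,Z^{t-1})\,\big\|\,\mu\big)\le D(\nu\|\nu_0)\le\ln(1/W).
\]
It remains to check that the pair is confusing. First,
\[
nI_Q(A;Y\mid U)\le\sum_{t=1}^nI_\nu(h_\mu;Y_t\mid Z^{t-1},X_t)\le I_\nu(h_\mu;S)\le nR .
\]
Second, $P(A\ne Y)=\E_\nu\err_\mu(h_\mu)\le\tau$. Third, let $\phi$ attain $\beta(P)$, and take $f'(x)=\frac1n\sum_t\phi(t,Z^{t-1},x)$. Then $\E_\nu\Delta_\mu(f')=\beta(P)-P(A\ne Y)$, and this is at least $\delta$ by \eqref{eq:foc}.
\end{IEEEproof}

Apply the lemma with $\delta-\epsilon$ in place of $\delta$. Markov's inequality gives $\eta^{\rnd}\le\epsilon^{-2}e^{-nE(R,\delta-\epsilon,\tau)}$. Let $n\to\infty$ and then $\epsilon\to0$, using the continuity of $E$.

\subsection{Lower bound on the error probability}
We use two standard inequalities. In both, the list or event may depend on independent randomness as well as on the sample.

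\begin{lemma}\label{lem:conv}
Let $T$ be real, and let all laws below be on a finite set.

(a) Let $J$ be uniform on $\{1,\dots,M\}$, let $S\sim Q_J^n$, and let $\mathcal L(S)$ be a list of at most $m$ indices. For any law $Q_0$,
\[
\Pr(J\in\mathcal L(S))\le\Pr\Big(\ln\frac{Q_J^n(S)}{Q_0^n(S)}>T\Big)+\frac{me^T}M .
\]

(b) For any event $F$, we have $P^n(F)\ge e^{-T}\big(Q^n(F)-Q^n(\ln(Q^n/P^n)>T)\big)$.
\end{lemma}
\begin{IEEEproof}
For (a), the pairs $(j,S)$ with $Q_j^n(S)\le e^TQ_0^n(S)$ contribute at most $(e^T/M)\,\E_{Q_0^n}|\mathcal L(S)|$. For (b), restrict $F$ to the samples with $P^n(S)\ge e^{-T}Q^n(S)$.
\end{IEEEproof}

Fix a small $\epsilon>0$ and an $(R-2\epsilon,\delta+\epsilon,\tau)$-confusing pair with finite divergence. Mix $Q$ with a small multiple of $P$. This does not increase $D(Q\|P)$, and lets us assume that $P$ and $Q$ have the same support and that $I_Q(A;Y\mid U)\le R-\epsilon$.

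Let $M=\lfloor e^{nR}\rfloor$. The feature is $X=(U,A_1,\dots,A_M)$, and the hypotheses are $h_j(X)=A_j$. Under $P_j$, the triple $(U,A_j,Y)$ has law $P$, and the other coordinates are then drawn independently from $Q(\cdot\mid U)$, the conditional law of $A$ under $Q$. Under $P_0$, the pair $(U,Y)$ has its law under $P$, and all $M$ coordinates are drawn from $Q(\cdot\mid U)$. Define $Q_j$ and $Q_0$ in the same way from $Q$. Each $P_j$ with $j\ge1$ is admissible, since $\err_{P_j}(h_j)=P(A\ne Y)\le\tau$.

Write
\[
\frac{dP_j}{dP_0}=\frac{P(A_j\mid U,Y)}{Q(A_j\mid U)}=1+\xi_j .
\]
Under $P_0$ and given $(U,Y)$, the $\xi_j$ are independent and have mean zero. They are therefore orthogonal, and they are bounded by a constant $c$ that does not depend on $n$. By Bessel's inequality, every classifier satisfies
\[
\sum_{j=1}^M\big(\err_{P_j}(f)-\err_{P_0}(f)\big)^2\le c^2 .
\]
Also $\err_{P_0}(f)\ge\beta(P)\ge P(A\ne Y)+\delta+\epsilon$. So the list $\mathcal L=\{j:\Delta_{P_j}(\hat f)\le\delta\}$ has at most $c^2/\epsilon^2$ elements.

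We have $D(Q_j\|Q_0)=I_Q(A;Y\mid U)\le R-\epsilon$. Lemma~\ref{lem:conv}(a) with $T=n(R-\epsilon/2)$ and the law of large numbers give $\frac1M\sum_jQ_j^n(j\notin\mathcal L)\to1$, uniformly over learners. We also have $D(Q_j\|P_j)=D(Q\|P)$. Hence Lemma~\ref{lem:conv}(b) gives
\[
\frac1M\sum_jP_j^n(j\notin\mathcal L)\ge(1-o(1))\,e^{-n(D(Q\|P)+\epsilon)} .
\]
The upper limit of $-\frac1n\ln\eta^{\rnd}$ is thus at most $E(R-2\epsilon,\delta+\epsilon,\tau)+\epsilon$. Letting $\epsilon\to0$ completes the proof of Theorem~\ref{thm:single}.

\section{Proof of Theorem \ref{thm:sp}}\label{app:sp}

\subsection{The evenly split vote is the worst}
\begin{lemma}\label{lem:step}
Let $k>0$, $0<s\le1/\sqrt5$ and $p\in[0,1]$. There is a unique $q\in[-1,1]$ for which \eqref{eq:step} does not depend on $y$. The common value is at most $c=\frac12\big((1-s)^{-k}+(1+s)^{-k}\big)$.
\end{lemma}
\begin{IEEEproof}
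Write $(1-x)^{-k}=\sum_ma_mx^m$, where $a_m>0$ and $a_{m+1}/a_m=(k+m)/(m+1)$. Let $g_0$ and $g_1$ be the even and odd parts of this function, so that $c=g_0(s)$. With $x_1=s(1-q)$ and $x_2=s(1+q)$, expression \eqref{eq:step} equals
\[
pg_0(x_1)+(1-p)g_0(x_2)+y\big(pg_1(x_1)-(1-p)g_1(x_2)\big).
\]
The function $g_1$ is strictly increasing and vanishes at $0$, so the coefficient of $y$ vanishes for exactly one $q$. If $p\in\{0,1\}$, the value is $1\le c$. Otherwise $|q|<1$, and by symmetry we may assume $q\ge0$. Since $pg_1(x_1)=(1-p)g_1(x_2)$, we must show that
\begin{equation}\label{eq:J}
\frac{g_0(x_1)-c}{g_1(x_1)}+\frac{g_0(x_2)-c}{g_1(x_2)}\le0 .
\end{equation}
Factor $(g_0(x)-c)/g_1(x)=(x-s^2/x)\,W(x)$, where
\[
W(x)=\frac{\sum_{j\ge0}c_jx^{2j}}{\sum_{j\ge0}a_{2j+1}x^{2j}},\qquad c_j=\sum_{i\ge0}a_{2j+2+2i}\,s^{2i}.
\]
Substituting $x_1$ and $x_2$, we see that \eqref{eq:J} follows from
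\begin{equation}\label{eq:W}
\frac{W(x_2)}{W(x_1)}\le\frac{(2-q)(1+q)}{(2+q)(1-q)}=1+\frac{2q}{2-q-q^2}.
\end{equation}

We claim that $(1-x^2)W(x)$ is nonincreasing on $(0,1)$. If $k\ge1$, then $a_{m+1}/a_m$ is nonincreasing, and hence so is $c_j/a_{2j+1}$. A ratio of power series with positive coefficients is nonincreasing when the ratio of their coefficients is, so $W$ itself is nonincreasing. If $k\le1$, then $a_m$ is nonincreasing, and hence so is $c_j$. In this case $(1-x^2)\sum_jc_jx^{2j}=c_0+\sum_{j\ge1}(c_j-c_{j-1})x^{2j}$ is positive and nonincreasing, while the denominator of $W$ increases. This proves the claim, and it follows that
\[
\frac{W(x_2)}{W(x_1)}\le\frac{1-x_1^2}{1-x_2^2}=1+\frac{4qs^2}{1-s^2(1+q)^2}.
\]
This is at most the right side of \eqref{eq:W} whenever $s^2(5-q^2)\le1$.
\end{IEEEproof}

\subsection{Proof of the theorem}
Put $p_0=\frac12-\delta$, and define $s$ and $k$ by
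\begin{equation}\label{eq:tune}
\frac{1+s}{1-s}=\frac{p_R(1-p_0)}{(1-p_R)p_0},\qquad
\Big(\frac{1+s}{1-s}\Big)^k=\frac{1-p_R}{p_R}.
\end{equation}
Since $p_0<p_R<\frac12$, we have $k>0$ and $0<s<2\delta<1/\sqrt5$.

Let $h^*$ be a best hypothesis, and let $V_t=1-sY_t(h^*(X_t)-f_t(X_t))>0$. By Lemma~\ref{lem:step}, the total weight grows by a factor of at most $c$ in each round. Therefore
\[
\prod_tV_t^{-k}=w_{n+1}(h^*)\le e^{nR}c^n .
\]
Given the past, $V_t$ has mean $1-2s\Delta_\mu(f_t)$. So $\prod_tV_t/(1-2s\Delta_\mu(f_t))$ has mean one. If $\Delta_\mu(\hat f)>\delta$, the AM--GM inequality gives $\prod_t(1-2s\Delta_\mu(f_t))\le(1-2s\delta)^n$. By Markov's inequality,
\begin{equation}\label{eq:mark}
\Pr\big(\Delta_\mu(\hat f)>\delta\big)\le\exp\Big(n\Big(\frac{R+\ln c}k+\ln(1-2s\delta)\Big)\Big).
\end{equation}
The choices \eqref{eq:tune} imply
\[
\frac{p_R}{p_0}=\frac{1+s}{1-2s\delta},\qquad\frac{1-p_R}{1-p_0}=\frac{1-s}{1-2s\delta},\qquad
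2p_R=\frac{(1+s)^{-k}}c,\qquad2(1-p_R)=\frac{(1-s)^{-k}}c .
\]
Let $m=p_R\ln(1+s)+(1-p_R)\ln(1-s)$. The first two identities give $\Esp=m-\ln(1-2s\delta)$, and the last two give $R=-km-\ln c$. The right side of \eqref{eq:mark} is therefore $e^{-n\Esp}$. The last statement of the theorem follows from this bound, Theorem~\ref{thm:single} and \eqref{eq:bsc}.

\section{Proof of Theorem \ref{thm:bin}}\label{app:bin}
We prove an inequality for a single point of $\X$, first with Gaussian noise and then with Poisson counts, and multiply over the points. The inequality has to hold whatever the probability of the point, and this is where $k\ge3$ is needed. In this appendix $C$ denotes constants that depend only on $k$.

\subsection{Gaussian inequality}
Let $\pi=(\pi_+,\pi_-)$ be a probability vector, and put $m(x)=\pi_+e^x+\pi_-e^{-x}$.

\begin{lemma}\label{lem:cube}
For all real $x$, we have $m(-x)\,m(3x)^{1/3}\le\cosh2x$.
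\end{lemma}
\begin{IEEEproof}
Put $z=e^{2x}$, $\alpha=\pi_++\pi_-z$ and $\gamma=\pi_+z^3+\pi_-$. The claim is that $\alpha^3\gamma\le(1+z^2)^3/8$. With $t=1+z+z^2$ we have $t\alpha+\gamma=(1+z)(1+z^2)$. The AM--GM inequality for the four numbers $t\alpha/3,\,t\alpha/3,\,t\alpha/3,\,\gamma$ gives
\[
\alpha^3\gamma\le\frac{27(1+z)^4(1+z^2)^4}{256\,t^3}.
\]
It remains to show that $27(1+z)^4(1+z^2)\le32t^3$. With $r=z+1/z$ this reads $27r(r+2)^2\le32(r+1)^3$, which is the AM--GM inequality for $2r,\,r+2,\,r+2$.
\end{IEEEproof}

\begin{lemma}\label{lem:gauss}
For $k\ge3$ and $v\ge0$, we have $\E\big[m(-\sqrt v\,G)\,m(k\sqrt v\,G)^{1/k}\big]\le e^{(k+1)v/2}$.
\end{lemma}
\begin{IEEEproof}
Put $\sigma=k\sqrt v$ and $\Lambda(z)=m(\sigma z)e^{-\sigma^2/2}$. Let $A\sim\pi$ be independent of $G$. Shifting the Gaussian variable gives, for any $\rho>0$,
\begin{equation}\label{eq:shift}
\E\big[m(-\rho\sigma G)\,m(\sigma G)^\rho\big]=e^{(\rho+\rho^2)\sigma^2/2}\;\E\,\Lambda(G-\rho\sigma A)^\rho .
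\end{equation}
Let $\Gamma(t)=\E\,\Lambda(G-tA)^{1/3}$. This function is convex, because $\Lambda$ is log-convex. Jensen's inequality gives $\Gamma(0)\le1$. By \eqref{eq:shift} with $\rho=\frac13$ and Lemma~\ref{lem:cube},
\[
\Gamma(\sigma/3)\le e^{-2\sigma^2/9}\,\E\cosh(2\sigma G/3)=1 .
\]
Hence $\Gamma(\sigma/k)\le1$. By Jensen's inequality again, $\E\,\Lambda(G-\sigma A/k)^{1/k}\le\Gamma(\sigma/k)^{3/k}\le1$. Now apply \eqref{eq:shift} with $\rho=1/k$.
\end{IEEEproof}

\begin{lemma}\label{lem:ell}
The common value $V(v)$ of the two sides of \eqref{eq:ell} is at most $e^{(k+1)v/2}$. Moreover, $|\ell_p'|\le C$ and $|\ell_p''|\le C$ on $[0,\infty)$.
\end{lemma}
\begin{IEEEproof}
Write $\ell=\ell_p(v)$, and choose $\pi$ with $\ln(\pi_+/\pi_-)=\ell$. For $a=\pm1$,
\[
\varphi\big(-a(\ell+2kx)\big)=\pi_a^{-1/k}e^{-ax}m(kx)^{1/k}.
\]
Taking $x=\sqrt v\,G$ gives $V(v)(\pi_a/p_a)^{1/k}=\E[e^{-a\sqrt vG}m(k\sqrt v\,G)^{1/k}]$. Average over $a\sim\pi$. By Jensen's inequality, $\sum_a\pi_a(\pi_a/p_a)^{1/k}\ge e^{D(\pi\|p)/k}\ge1$. The first claim now follows from Lemma~\ref{lem:gauss}.

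Each derivative of $\varphi$ is $\varphi$ times a polynomial in $e^u/(1+e^u)$ without constant term. Thus $|\varphi^{(j)}|\le C\varphi'$ for $1\le j\le4$, and $0<\varphi'\le\varphi$. The same bounds hold for $B$ and its derivatives in $u$, and $\partial_vB=2k^2\partial_u^2B$. It follows that all first and second partial derivatives of $\ln B$ are at most $C\,\partial_u\ln B$ in absolute value.

Let $F(u,v)=\ln B(u,v)-\ln B(-u,v)$. Then $F_u$ is the sum of the values of $\partial_u\ln B$ at $(u,v)$ and $(-u,v)$. So all first and second partial derivatives of $F$ are at most $CF_u$ in absolute value. Equation \eqref{eq:ell} says that $F(\ell_p(v),v)$ is constant. Therefore
\[
\ell_p'=-F_v/F_u,\qquad \ell_p''=-\big(F_{vv}+2F_{uv}\ell_p'+F_{uu}(\ell_p')^2\big)/F_u ,
\]
and both are bounded.
\end{IEEEproof}

\subsection{One point with Poisson counts}
\begin{lemma}\label{lem:point}
Let $N_+$ and $N_-$ be independent Poisson variables with means $\lambda_+$ and $\lambda_-$. Put $\lambda=\lambda_++\lambda_-$ and $g=\lambda_+-\lambda_-$. Let $0<\theta\le1$, and let $b$ be as in Learner~2. For each $a$ with $p_a>0$,
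\[
\E\Big[\Big(\frac{p_a}{b_a}\Big)^{1/k}\sum_{f=\pm1}b_f\,e^{\theta g(a-f)}\Big]\le\exp\Big(\lambda\Big(\frac{k+1}2\theta^2+C\theta^3\Big)\Big).
\]
\end{lemma}
\begin{IEEEproof}
If $p$ is a point mass or $\lambda=0$, the left side equals $1$. Otherwise define
\[
\Phi(x,v)=p_a^{1/k}\varphi\big(-a(\ell_p(v)+2kx)\big).
\]
By the power-mean inequality and \eqref{eq:b}, the expression in brackets is at most
\[
\Big(\frac{p_a}{b_a}\Big)^{1/k}\big(b_a+b_{-a}e^{2ka\theta g}\big)^{1/k}
=\Phi\big(\theta(N_+-N_--g),\ \theta^2(N_++N_-)\big).
\]
We compare the mean of the right side with its Gaussian counterpart. Let
\[
\Psi_t(x,v)=\E\,\Phi(x+\theta\sqrt t\,G,\ v+\theta^2t),\qquad\text{so that}\qquad
\partial_t\Psi_t=\theta^2\big(\tfrac12\partial_x^2+\partial_v\big)\Psi_t .
\]
By Lemma~\ref{lem:ell}, the derivatives $\partial_x,\partial_x^2,\partial_x^3,\partial_v,\partial_x\partial_v,\partial_v^2$ of $\Phi$ are at most $C\Phi$ in absolute value. Averaging gives the same bounds for $\Psi_t$, uniformly in $t$. In particular $\ln\Psi_t$ is $C$-Lipschitz. Taylor's formula then gives, for $y=\pm1$,
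\begin{equation}\label{eq:taylor}
\Psi_t(x+y\theta,v+\theta^2)-\Psi_t(x,v)-y\theta\,\partial_x\Psi_t(x,v)\le\partial_t\Psi_t(x,v)+C\theta^3\Psi_t(x,v).
\end{equation}
Let $N_\pm(t)$, $0\le t\le\lambda$, be independent Poisson processes with rates $\lambda_\pm/\lambda$. Put
\[
x_t=\theta\big(N_+(t)-N_-(t)-tg/\lambda\big),\qquad v_t=\theta^2\big(N_+(t)+N_-(t)\big).
\]
The generator of $(x_t,v_t)$, applied to $\Psi$, is the average of the left side of \eqref{eq:taylor} with weights $\lambda_y/\lambda$. All the functions involved grow at most exponentially, so we may differentiate under the expectation. We obtain
\[
\frac d{dt}\,\E\,\Psi_{\lambda-t}(x_t,v_t)\le C\theta^3\,\E\,\Psi_{\lambda-t}(x_t,v_t).
\]
Hence $\E\,\Phi(x_\lambda,v_\lambda)\le e^{C\theta^3\lambda}\Psi_\lambda(0,0)=e^{C\theta^3\lambda}V(\theta^2\lambda)$, and Lemma~\ref{lem:ell} finishes the proof.
\end{IEEEproof}

\subsection{Proof of the theorem}
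By the Chernoff bound, the Poisson number in step~1 exceeds $n$ with probability at most $e^{n(2\delta+\ln(1-2\delta))}\le e^{-2n\delta^2}$. At this cost we may analyze the procedure as if it always had enough examples. The counts $N_a(x)$ are then independent Poisson variables with means $\lambda_a(x)=n'\mu(x,a)$.

Let $h^*$ be a best hypothesis. Write $a_x=h^*(x)$ and $g_x=\lambda_+(x)-\lambda_-(x)$, and let $p^x$ and $b^x$ be the vectors used at $x$. Then
\[
2n'\Delta_\mu(\hat f)=\sum_xg_x\big(a_x-\hat f(x)\big).
\]
The update keeps $w$ a positive probability vector. The final weight of $h^*$ is at most one, so $\prod_xp^x_{a_x}/b^x_{a_x}\ge1/M$. The vector $p^x$ depends only on the counts at earlier points. Applying Lemma~\ref{lem:point} conditionally at each point gives
\[
\E\,e^{2\theta n'\Delta_\mu(\hat f)}
\le M^{1/k}\,\E\prod_x\Big(\frac{p^x_{a_x}}{b^x_{a_x}}\Big)^{1/k}e^{\theta g_x(a_x-\hat f(x))}
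\le M^{1/k}\exp\Big(n'\Big(\frac{k+1}2\theta^2+C\theta^3\Big)\Big).
\]
For $\theta=2\delta/(k+1)$ we have $2\theta\delta-\frac{k+1}2\theta^2=\frac{2\delta^2}{k+1}$. Markov's inequality and $n'=(1-2\delta)n$ now give the theorem, with the factor $2$ absorbing the term $e^{-2n\delta^2}$.

\section{Proofs of Theorem \ref{thm:sc} and Corollary \ref{cor:growth}}\label{app:sc}
By passing to subsequences, we may assume that $K/L$ converges in $[0,\infty]$. Each $\psi^\bullet$ lies between $(L+K)/2$ and $2(L+K)$.

\subsection{Upper bounds}
For ERM, use \eqref{eq:hoeff}. For randomized classifiers, take $R=L/n<2\delta^2$. Pinsker's inequality gives $\frac12-p_R\le\sqrt{R/2}$, and then $\Esp\ge2(\delta-\sqrt{R/2})^2$. Theorem~\ref{thm:sp} therefore gives error probability at most $\eta$ once $n\delta^2\ge\psi^{\rnd}$.

For binary classifiers, observe that
\[
\psi^{\bin}=\inf_{k\ge3}\ \frac{k+1}2\Big(K+\frac Lk\Big).
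\]
For any $\epsilon>0$, one fixed $k$ is within a factor $1+\epsilon$ of the infimum along the tail of the sequence. Apply Theorem~\ref{thm:bin} with this $k$.

\subsection{Lower bounds for arbitrary learners}
Fix $0<\gamma<1$. Put $n=\lfloor\gamma^2\psi^\bullet/\delta^2\rfloor$ and $\delta'=\delta/\sqrt\gamma$, so that $n\delta'^2\le\gamma\psi^\bullet$. It suffices to show that eventually $\eta^\bullet(n,M,\delta)>\eta$.

Consider binary classifiers, and suppose first that $K/L$ has a finite positive limit. Put
\[
K_2=\min\{K,L/9\},\qquad K_1=K-K_2,\qquad \alpha=\frac{2K_1}{\psi^{\bin}},\qquad\omega=\frac{\sqrt L}{\sqrt L+\sqrt{K_2}} .
\]
Then $\psi^{\bin}=2K_1+\frac12(\sqrt L+\sqrt{K_2})^2$.

Let $M'=\lfloor M/2\rfloor$. The feature space consists of a point $x_0$ of probability $\alpha$ and the cube $\{\pm1\}^{M'}$, which carries the remaining probability uniformly. For $\sigma=\pm1$ and $j\le M'$, the hypothesis $h_{\sigma,j}$ equals $\sigma$ at $x_0$ and the coordinate $x_j$ on the cube. We use three families of distributions with this marginal, given by their conditional label means:
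\[
\begin{array}{c|cc}
&\text{at }x_0&\text{on the cube}\\\hline
P_{\sigma,j}&\sigma\delta'&2\delta'x_j\\
Q_j&0&2\omega\delta'x_j\\
Q_0&0&0
\end{array}
\]
Let $c_j(f)$ be the mean of $f(x)x_j$ over the cube. For a binary $f$,
\[
\Delta_{P_{\sigma,j}}(f)=\alpha\delta'\,\one\{f(x_0)\ne\sigma\}+(1-\alpha)\delta'\big(1-c_j(f)\big).
\]
Let $\mathcal L=\{j:c_j(\hat f)\ge1-\sqrt\gamma\}$. By Bessel's inequality, $|\mathcal L|\le(1-\sqrt\gamma)^{-2}$. The excess risk under $P_{\sigma,j}$ exceeds $\delta$ on the event
\[
F_{\sigma,j}=\{\hat f(x_0)\ne\sigma,\ j\notin\mathcal L\}.
\]

For two laws on $\{\pm1\}$ with means $u,u'\to0$, the divergence is $(1+o(1))(u-u')^2/2$, and the log-likelihood ratio has second moment $O((u-u')^2)$. Under $Q_j^n$, it follows that:
\begin{itemize}
\item $\ln(Q_j^n/Q_0^n)$ has mean $(1+o(1))\,2n\delta'^2(1-\alpha)\omega^2\le(\gamma+o(1))L$ and variance $O(L)$.
\item $\ln(Q_j^n/P_{\sigma,j}^n)$ has mean $(1+o(1))\,n\delta'^2\big(\frac\alpha2+2(1-\alpha)(1-\omega)^2\big)\le(\gamma+o(1))K$ and variance $O(K)$.
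\end{itemize}
Lemma~\ref{lem:conv}(a) with $T=(1+\gamma)L/2$ and Chebyshev's inequality show that the average of $Q_j^n(j\notin\mathcal L)$ tends to $1$. Since $Q_j$ does not depend on $\sigma$, the average of $Q_j^n(F_{\sigma,j})$ over $(\sigma,j)$ tends to $\frac12$. By Lemma~\ref{lem:conv}(b) with $T=(1+\gamma)K/2$, the average error probability is at least
\[
\big(\tfrac12-o(1)\big)e^{-(1+\gamma)K/2}>\eta .
\]

If $K/L\to0$, take $\alpha=0$ and $\omega=1$. Then $P_{\sigma,j}=Q_j$, and the learner fails whenever $j\notin\mathcal L$. The first item above still holds, so the error probability tends to $1$. If $K/L\to\infty$, take $\alpha=1$ and drop the condition $j\notin\mathcal L$. The second item still holds, and the conclusion is the same as before.

For randomized classifiers with $K/L$ bounded, repeat the argument with $\alpha=0$ and $K_2=K$, again taking $\omega=1$ if $K/L\to0$. The bound on $|\mathcal L|$ used only $|\hat f|\le1$. If $K/L\to\infty$, take $\alpha=1$ and let the label mean at $x_0$ be $2\sigma\delta'$. Every randomized classifier then has excess risk at least $\delta'$ for one of the two signs. The mean log-likelihood ratio is $(1+o(1))2n\delta'^2\le(\gamma+o(1))K$, and Lemma~\ref{lem:conv}(b) applies as before.

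\subsection{Lower bound for ERM}
We use Kolmogorov's lower exponential bound \cite[Lemma~8.1]{LT}. Let $\Sigma$ be a sum of independent, centered, uniformly bounded variables with total variance $v$. If $t\to\infty$ and $t=o(v)$, then $\Pr(\Sigma\le-\sqrt{2vt})\ge e^{-(1+o(1))t}$.

Take $n$ and $\delta'$ as above, with $\psi^\bullet=\psi^{\erm}$, and fix $\gamma<\gamma'<1$. Suppose first that $K/L$ has a finite positive limit. Put $u=\frac12\big(1+\sqrt{K/(K+L)}\big)$, so that
\[
u\sqrt{2K}+\sqrt{2u(1-u)L}=\sqrt{\psi^{\erm}} .
\]
Let $X\in\{\pm1\}^{M-1}$ have independent coordinates, each equal to $-1$ with probability $u$. Let $Y$ be independent of $X$, with mean $\delta'/u$. The class consists of $h_0\equiv1$ and the coordinates $h_j(x)=x_j$. Each $h_j$ with $j\ge1$ has excess risk $\delta'>\delta$. Its number of training errors minus that of $h_0$ is
\begin{equation}\label{eq:erm}
u\sum_tY_t+\sum_tY_t\big(\one\{X_{t,j}=-1\}-u\big).
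\end{equation}
Since $L+K=o(n)$, the first term is at most $n\delta'-u\sqrt{2\gamma'nK}$ with probability at least $e^{-(\gamma'+o(1))K}$. Given the labels, the second terms are independent over $j$, centered, and of variance $nu(1-u)$. With conditional probability tending to $1$, one of them is at most $-\sqrt{2\gamma'nu(1-u)L}$. When both events occur, \eqref{eq:erm} is at most $n\delta'-\sqrt{\gamma'n\psi^{\erm}}<0$ for some $j$, and ERM does not return $h_0$. The error probability is thus at least $e^{-(\gamma'+o(1))K}>\eta$.

If $K/L\to0$, take $u=\frac12$. The first term is $n\delta'+o(\sqrt{nL})$ with probability tending to $1$, so the error probability tends to $1$. If $K/L\to\infty$, take $u=1$. The second term vanishes and the first suffices. This completes the proof of Theorem~\ref{thm:sc}.

\subsection{Proof of Corollary \ref{cor:growth}}
Fix $\epsilon'>0$, small in terms of $\epsilon$, and let $h^*$ have risk within $\epsilon'\delta$ of the infimum over $\Hc$. Use the first $m=\lceil\epsilon'n\rceil\le n/2$ examples to choose one hypothesis for each labeling of their features. This gives a subclass of size at most $e^L$.

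By \cite{BEHW}, the probability that some hypothesis agrees with $h^*$ on these $m$ points, but differs from it on a set of probability more than $\epsilon'\delta$, is at most $2\Pi_\Hc(2m)2^{-m\epsilon'\delta/2}$. Since $n\delta\ge(L+K)/(2\delta)$, this is at most $\eta/2$ for small $\delta$. Outside this event, the subclass contains a hypothesis within $2\epsilon'\delta$ of the optimal risk.

Learn the subclass from the other $n-m$ examples, with accuracy $(1-2\epsilon')\delta$ and error probability $\eta/2$. For small $\epsilon'$ these examples suffice, by Theorem~\ref{thm:sc}.

\end{document}
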